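# Exact Reconstruction from Fourier Samples by Local $\ell^p$ Descent, Even Where Global Minimization Fails

Claude

*Autonomous unpublished manuscript*

**Abstract**—Experiments have long indicated that gradient descent on a smoothed $\ell^p$ norm, $p<1$, needs fewer Fourier samples than $\ell^1$ minimization. We prove this as $N\to\infty$, for random frequencies and signals with $K=N^\beta$ nonzero entries ($0<\beta<1$) having random positions and phases. For each fixed $p\in(0,1)$ and $\eta>0$, projected gradient descent from the least-squares solution, with an explicit stepsize and slowly decreasing smoothing, converges linearly to the signal from $(\kappa+\eta K)\log(N/K)$ samples. Here $\kappa\le K$ is an explicit function of the magnitudes, about $0.2984K$ for complex Gaussian values. We show that $\ell^1$ minimization needs $(1-o(1))K\log(N/K)$ samples. Between these bounds, for Gaussian values and $p$ close to 1, the signal that the iteration recovers is not a global $\ell^p$ minimizer.

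**Index Terms**—Compressed sensing, continuation, nonconvex optimization, partial Fourier matrices.

## I. INTRODUCTION

A basic theorem of compressed sensing [1] states that $O(K\log N)$ random Fourier coefficients determine a $K$-sparse signal $x\in\mathbb C^N$ with high probability. If $\Phi$ is the $M\times N$ sampling matrix, the signal is found by taking $p=1$ in

$$\min_u\|u\|_p,\quad\text{subject to }\Phi u=\Phi x. \tag{1}$$

Chartrand [2] observed that far fewer samples suffice in practice when $p<1$. He applied projected gradient descent to $\sum_j(|u_j|^2+\epsilon^2)^{p/2}$, starting from the least-squares solution and decreasing $\epsilon$ geometrically. His signals had random supports and complex Gaussian values, and the gain was visible already at $p=0.95$. He gave no guarantee for the iteration, but suggested that when it succeeds it may be finding the global minimizer.

Later theory has not, to our knowledge, explained this experiment. Results such as [3] concern global minimizers. Convergence theorems for nonconvex iterations are local [4], or hold under conditions that give no saving over $\ell^1$ minimization [5], [6]. Precise analyses of reweighting [7] and of message passing [8], [9] assume Gaussian matrices, whose columns are independent.

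Two questions therefore remain. Does the iteration really need fewer Fourier samples than $\ell^1$ minimization? Must the signal it recovers be the global minimizer? For the random signals of [2] and polynomial sparsity, we answer yes to the first and no to the second.

We first state the results and develop the required estimates for $\Phi$. We then analyze the iteration, and finally construct feasible vectors whose norm is smaller than that of the signal.

## II. NUMBER OF MEASUREMENTS

Let $\Omega$ be a uniformly random $M$-subset of $\mathbb Z_N$, and put

$$\hat u(\omega)=\sum_j u_je^{-2\pi ij\omega/N},\qquad \Phi u=M^{-1/2}\,\hat u|_\Omega .$$

Fix magnitudes $m_1\ge\dots\ge m_K\ge0$. The signal $x$ carries these at uniformly random distinct positions, which form a set $S$, with independent uniform phases. Frequencies, positions and phases are independent. Define

$$\kappa=\sup_{\theta>0}\ \theta^{-2}\sum_{i:\,m_i\le\theta}m_i^2\ \le K .$$

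Let $P$ be the orthogonal projection onto $\{u:\Phi u=\Phi x\}$. Fix a positive $\epsilon_0\ge m_1$ and a rate $\rho>0$. With componentwise operations, the iteration is

$$u_0=0,\qquad u_{n+1}=P\Big(u_n-\epsilon_n^{2-p}\,(|u_n|^2+\epsilon_n^2)^{p/2-1}u_n\Big),\qquad \epsilon_n=\epsilon_0e^{-\rho nM/N}. \tag{2}$$

Thus $u_1$ is the least-squares solution. The direction and projection are those of [2]. We replace the line search used there by the stepsize $\epsilon_n^{2-p}$, start from a large $\epsilon$, and decrease it at every step.

"With high probability" means with probability tending to 1 as $N\to\infty$, uniformly over the stated ranges. Logarithms are natural.

*Theorem 1:* For each $\eta\in(0,1/2)$ there is $\rho_0>0$ with the following property. Fix $p\in(0,1)$ and $\rho\in(0,\rho_0]$. Suppose that $\log^4N\le K\le N^{1-\eta}$ and

$$(\kappa+\eta K)\log(N/K)\le M\le 2K\log N. \tag{3}$$

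Then with high probability $\|u_n-x\|_2\le N\epsilon_n$ for all $n$.

Magnitudes may vanish, so a larger $M$ can be accommodated by increasing $K$. Reaching error $\delta$ takes $O((N/M)\log(N\epsilon_0/\delta))$ iterations, each using two FFTs. The bound (3) does not depend on $p$, which is consistent with the gain seen in [2] just below $p=1$.

The quantity $\kappa$ is familiar from successive detection with Gaussian matrices [10], [11]. For such matrices the threshold of $\ell^1$ minimization is known [12], [13], and in the complex case it is asymptotic to $K\log(N/K)$. We prove the same lower bound for Fourier samples, and extend it to $p$ near 1.

*Theorem 2:* Fix $\eta\in(0,1/2)$. Suppose that $N^\eta\le K\le N^{1-\eta}$ and $M\le(1-\eta)K\log(N/K)$.

1. If at least $(1-\eta/2)K$ magnitudes are nonzero, then with high probability $x$ is not a minimizer of (1) for $p=1$.
2. For each $Q\ge1$ there is $p_0=p_0(\eta,Q)<1$ such that the following holds. If at least $(1-\eta/2)K$ magnitudes are nonzero and within a factor $Q$ of each other, then with high probability $x$ is not a global minimizer of (1) for any $p\in[p_0,1]$.

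*Corollary 3:* Let the nonzero values of $x$ be independent standard complex Gaussians. Let $K=\lfloor N^\beta\rfloor$ and $M=\lfloor cK\log(N/K)\rfloor$, with $0<\beta<1$ and $0.2985\le c<1$ fixed. For each $p\in(0,1)$ and each small enough fixed $\rho$, with high probability (2) converges to $x$ and $\ell^1$ minimization fails. If $p$ is close enough to 1, then with high probability $x$ is also not a global $\ell^p$ minimizer.

*Proof:* The squared magnitudes are exponential variables. By the Glivenko–Cantelli theorem,

$$\kappa/K\to\max_{t>0}\frac{1-(1+t)e^{-t}}{t}=0.29842\ldots$$

in probability. For any $\eta$ there is a fixed $Q$ for which the hypothesis of Theorem 2(2) holds with high probability. Condition on the magnitudes and apply both theorems with $\eta$ small. $\square$

From now on we write

$$L=\log N,\qquad \gamma=M/N,\qquad D=\Phi^*\Phi-I .$$

Note that $\Phi\Phi^*=\gamma^{-1}I$ and that $D$ has zero diagonal. Subscripts by sets denote restrictions. Positive constants $c,C$ may depend on $p,\eta,\rho$, and $N$ is large.

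## III. RESTRICTED ISOMETRY ESTIMATES

Write $\langle f\rangle_\Omega$ and $\langle f\rangle$ for the averages of $f$ over $\Omega$ and over $\mathbb Z_N$. Exponential moments for sampling without replacement are at most those for independent sampling [14], so the Chernoff, Hoeffding and Bernstein bounds apply.

*Lemma 4:* Let $M$ be arbitrary, and fix $J\subset\mathbb Z_N$, $0<\alpha\le1/4$ and $\Lambda\ge e$. Put $\Delta_q=qL\log(4|J|/q)/M$. With probability at least $1-1/N$, for all $q\le|J|$ and all $q$-sparse unit vectors $w$ supported in $J$,

$$\big|\|\Phi w\|_2^2-1\big|\le C(\alpha+\alpha^{-3}\Delta_q),\qquad \|\Phi w\|_2^2\le C(\Lambda+\Delta_q/\log\Lambda). \tag{4}$$

Here $C$ is absolute.

The first bound gives restricted isometry from $O(q\log^2N)$ samples. We need this because the $O(q\log^2q\log N)$ of [16] is too large for our purpose, and we make no claim of priority for it. The decomposition into levels follows [15], [16]. Approximation by multiplicative weights is a known covering technique [17].

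*Proof:* Let $f=\hat w$ and $h_i=2^{1-i}\sqrt q$. Consider the $4|J|$ atoms $\omega\mapsto\zeta e^{-2\pi ij\omega/N}$, where $j\in J$ and $\zeta^4=1$. For a distribution $\pi$ on the atoms, let $f_\pi$ be $h_0$ times its mean.

Use the positive and negative parts of $\operatorname{Re}w_j/h_0$ and $\operatorname{Im}w_j/h_0$ as masses, and spread the remaining mass uniformly. This gives a distribution $\pi^*$ with $f_{\pi^*}=f$ and $\sum(\pi^*)^2\le1/q$. Its relative entropy from the uniform distribution is at most $\log(4|J|/q)$.

Start with $\pi$ uniform, and run phases $i=1,2,\dots$ through the first with $h_i\le\alpha^2$. In phase $i$, while some $\omega$ has $|f-f_\pi|(\omega)>h_i$, choose a fourth root of unity $\zeta$ with $\operatorname{Re}\bar\zeta(f-f_\pi)(\omega)>h_i/2$. Multiply the mass of each atom $a$ by $\exp(t\operatorname{Re}\bar\zeta a(\omega))$, where $t=h_i/(2h_0)$, and normalize.

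By Hoeffding's lemma, each update lowers the relative entropy of $\pi^*$ from $\pi$ by at least $t^2/2$. If phase $i$ has $n_i$ updates, then $\sum_in_ih_i^2\le32q\log(4|J|/q)$.

Let $f_i$ be $f_\pi$ after phase $i$, with $f_0=0$. Then $\|f-f_i\|_\infty\le h_i$. Given $q$, the functions $f_1,\dots,f_i$ are determined by a word of length $d_i=\sum_{i'\le i}(n_{i'}+1)$ in an alphabet of size $4N+1$. Summing geometric series gives

$$\sum_i h_i^2d_i\le Cq\log(4|J|/q). \tag{5}$$

Put $g_i(\omega)=|f_i(\omega)|^2$ if $i$ is the first index with $|f_i(\omega)|\ge h_i/\alpha$, and $g_i(\omega)=0$ otherwise. With $G=\sum_ig_i$,

$$0\le g_i\le16h_i^2/\alpha^2,\qquad \big||f|^2-G\big|\le3\alpha G+4\alpha^2 .$$

In particular $\langle G\rangle\le5$. For fixed real $t$, the Chernoff bound and a union bound over $q$ and all words give, with probability at least $1-N^{-2}$,

$$t\langle g_i\rangle_\Omega\le(e^t-1)\langle g_i\rangle+Ch_i^2d_iL/(\alpha^2M)$$

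for all $w$ and $i$. Sum over $i$ and use (5). Taking $t=\pm\alpha$ gives the first bound. Taking $\alpha=1/4$ and $t=\log\Lambda$ gives the second. $\square$

Set

$$k=\lfloor KL^{-1.05}\rfloor,\qquad \mu=\sqrt{(\log L)/L}.$$

*Lemma 5:* Suppose $L^4\le K\le N^{1-\eta}$ and $cKL\le M\le2KL$. With high probability:

(a) $|D_{jj'}|\le C\sqrt{L/M}$ for all $j,j'$, and $\max_{|T|\le2k+1}\|D_{T,T}\|=o(1)$.

(b) $\|D_{T,S}\|\le C\mu$ whenever $T=S$ or $|T|\le k+1$.

(c) For all $r,r'\in\mathbb C^M$ with $\|r\|_2^2\le K\log L$,

$$\gamma\sum_j\min\big(1,|(\Phi^*r)_j|^4\big)\,|(\Phi^*r')_j|^2\le L^{-1.8}\|r'\|_2^2 .$$

*Proof:* Part (a) follows from Hoeffding's inequality and the first bound in (4), since $kL^2/M\to0$.

For (c), apply (4) with $\Lambda=\gamma^{-1/2}$. Every $T$ of size $\lceil N/L^3\rceil$ then satisfies $\gamma\|\Phi_T\|^2\le CL^{-3}\log L$. Let $T$ index the largest entries of $\Phi^*r$. Off $T$,

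$$|(\Phi^*r)_j|^2\le\|\Phi_T\|^2\|r\|_2^2/|T|\le C(\log L)^2/L .$$

Summing separately over $T$ and its complement proves (c).

For (b), apply Lemma 4 with $S$ as the random sample and transpose the resulting operator norm bounds. First take $J=\mathbb Z_N$ and $\Lambda=\sqrt{N/K}$. Then take $J=\Omega$ and $\Lambda=e$. For any fixed $C_1$, all unit $v$ supported in $S$ satisfy

$$\sum_{\omega\in I}|\hat v(\omega)|^2\le C\sqrt{NK}+C|I|\log(4N/|I|)\qquad(I\subset\mathbb Z_N), \tag{6}$$

$$\sum_{\omega\in I}|\hat v(\omega)|^2\le CK\log L\qquad(I\subset\Omega,\ |I|\le C_1K/L). \tag{7}$$

By (6), for $t\le L$ the fraction of frequencies with $|\hat v|^2>t$ is at most $4e^{-ct}$.

Let $t_0$ be a large multiple of $\log L$. Condition on an $S$ satisfying (6), and fix a $1/4$-net of at most $9^{2K}$ unit vectors $v$. For each such $v$, the Chernoff bound gives the following two statements, each with failure probability at most $e^{-5K}$.

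- The sum of $|\hat v(\omega)|^2$ over $\omega\in\Omega$ with $t_0<|\hat v(\omega)|^2\le L$ is at most $CK$. Indeed, a small constant multiple of this truncated variable has exponential moment at most $1+1/L$.
- At most $C_1K/L$ frequencies in $\Omega$ have $|\hat v|^2>L$, since such frequencies have density at most $N^{-c}$.

With (6) and (7), it follows that for all $v$ in the net, both averages of $|\hat v|^2\mathbf 1\{|\hat v|^2>t_0\}$ are at most $C\mu^2$.

Take $1/4$-nets of unit vectors $w$ on all the sets $T$ in (b). Since $kL=o(K)$, there are at most $e^{10K}$ pairs $(v,w)$. We have

$$w^*Dv=\langle\bar{\hat w}\hat v\rangle_\Omega-\langle\bar{\hat w}\hat v\rangle .$$

Split the product into three parts.

- Where $|\hat v|^2\le t_0$ and $|\hat w|^2\le L$, it is bounded by $\sqrt{t_0L}$ and has mean square at most $t_0$. Bernstein's inequality bounds the difference of its averages by $C\mu$, for all pairs.
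- Where $|\hat v|^2\le t_0$ and $|\hat w|^2>L$, it is at most $C\mu|\hat w|^2$.
- Where $|\hat v|^2>t_0$, we use the Cauchy–Schwarz inequality.

Hence $\|D_{T,S}\|\le C\mu(1+\|\Phi_T\|^2)$. For small $T$, use (a). For $T=S$, use $\|\Phi_S\|^2\le1+\|D_{S,S}\|$ and rearrange. $\square$

## IV. THE DESCENT ITERATION

Assume the hypotheses of Theorem 1, with $\rho_0\le1/2$. Define

$$\psi(z)=z(1+|z|^2)^{p/2-1},\qquad\Sigma(z)=z-\psi(z).$$

The modulus of $\psi$ attains its maximum $\psi_*$ at $|z|=z_*=(1-p)^{-1/2}$, and $|\psi(z)|\le|z|^{p-1}$. The modulus of $\Sigma(z)$ increases with $|z|$ and is at most $|z|$. Put $a=e^{\rho\gamma}$ and

$$\theta_n=\psi_*\epsilon_n/\gamma,\qquad z_n=u_n/\epsilon_n,\qquad s_n=\epsilon_n\Sigma(z_n),\qquad F_n=\psi(z_n)/\psi_*,$$

$$V_n=(x-s_n)/\theta_n,\qquad R_n=\Phi V_n,\qquad B_n=DV_n,\qquad H_n=\Phi^*R_n=V_n+B_n .$$

Since $Ps=s+\gamma\Phi^*\Phi(x-s)$, the iteration gives

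$$z_{n+1}=a\big(\Sigma(z_n)+\psi_*H_n\big), \tag{8}$$

$$V_{n+1}=a\big((1-\gamma)V_n-\gamma B_n\big)+\gamma F_{n+1}. \tag{9}$$

The idea of the proof is that $\theta_n$ acts as a threshold. A coordinate stays near zero until its entry of $H_n$ reaches modulus 1. It then escapes and becomes almost unpenalized. We show that the coordinates in $S$ follow this pattern, and that at most $k$ others ever escape.

For a sequence indexed by $0\le n\le\nu$, set $X_{-1}=0$ and

$$\dot X_n=\frac{X_n-X_{n-1}}{\gamma},\qquad\|X\|_*^2=\gamma\sum_n\|X_n\|_2^2,\qquad[X]=\|X\|_*+\|\dot X\|_* .$$

Telescoping gives

$$\sum_j\max_n|X_{n,j}|^2\le2\|X\|_*\|\dot X\|_* . \tag{10}$$

We also use a consequence of Young's inequality. If $|y_{n+1}|\le e^{-c\gamma}|y_n|+\gamma|f_n|$ on an interval starting at $n_0$, then on that interval

$$\|y\|_*+\max|y_n|\le C(|y_{n_0}|+\|f\|_*). \tag{11}$$

No constant below depends on $\nu$.

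### A. A Reference Trajectory

For $x_j\ne0$, let $n_j$ be the first $n$ with $\theta_n\le|x_j|$, and put

$$V^*_{n,j}=x_j(1-\gamma)^{(n-n_j)_+}/\theta_n .$$

Put $V^*_{n,j}=0$ if $x_j=0$. Since $|x_j|/\theta_0\le C\gamma$, geometric summation gives $[V^*_{\cdot,j}]\le C$, even for $\nu=\infty$. Let $\tau=\eta/32$ and $Z_n=DV^*_n$.

*Lemma 6:* If $\rho_0=\rho_0(\eta)$ is small, then with high probability $\|Z_{\cdot,j}\|_*\le C$ for all $j$, and at most $k/2$ indices have $\sup_n|Z_{n,j}|>1-2\tau$.

*Proof:* We have $|V^*_{n,j}|\le e^\gamma\phi(|x_j|/\theta_n)$, where $\phi(t)=\min(t,t^{1-1/\rho})$. Splitting the magnitudes at $\theta e^{\sqrt\rho}$ gives

$$\sum_i\phi(m_i/\theta)^2\le e^{2\sqrt\rho}\kappa+Ke^{-1/\sqrt\rho}\le\kappa+\eta K/4 .$$

Each row of $D$ has mean square at most $1/M$. Condition on Lemma 5(a), and apply Hoeffding's inequality to the random positions. With high probability, for every $j$ and every set $W\subset S$ of consecutively ranked magnitudes,

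$$M\sum_{i\in W}|D_{ji}|^2\le|W|+CL\sqrt{KL}=|W|+o(K).$$

The level sets of $\phi(m_i/\theta)$ are such sets. Integrating over levels and using (3), we find that the variance of $Z_{n,j}$ over the phases is at most

$$\varsigma^2=(1-\eta/4)/\log(N/K).$$

Also $\mathbb E[Z_{\cdot,j}]^2\le CK/M\le C\varsigma^2$.

A sum $Y$ with independent uniform phases satisfies $\mathbb E|Y|^{2q}\le q!\,(\mathbb E|Y|^2)^q$, by multinomial expansion. Minkowski's inequality gives $\mathbb E\|Z_{\cdot,j}\|_*^{2q}\le q!\,(C/L)^q$. Taking $q=\lceil L\rceil$ proves the first claim.

For the second, telescope $|Z_{n,j}|^{2q}$ and apply Hölder's inequality:

$$\mathbb E\sup_n|Z_{n,j}|^{2q}\le2q\gamma\sum_n\mathbb E\,|\dot Z_{n,j}|\big(|Z_{n,j}|^{2q-1}+|Z_{n-1,j}|^{2q-1}\big)\le Cq\,q!\,\varsigma^{2q}.$$

Take $q=\lfloor(1-2\tau)^2/\varsigma^2\rfloor$. The supremum exceeds $1-2\tau$ with probability at most $Cq^{3/2}e^{-q}\le CL^{3/2}(K/N)^{1+\eta/8}$. The expected number of such indices is therefore $o(k)$. $\square$

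### B. A Single Coordinate

*Lemma 7:* Fix a coordinate, omit its index, and let $\beta_0=L^{-1/4}$.

(a) $[V]\le C(\mathbf 1\{x\ne0\}+\|B\|_*)$.

(b) If $\max_n|B_n|\le\beta_0$ and $\|B\|_*\le\beta_0$, then $\|V-V^*\|_*^2\le C\sqrt{\beta_0}$.

*Proof:* Put $X_n=x/\theta_n$ and $Y_n=s_n/\theta_n=\gamma\Sigma(z_n)/\psi_*$. Since $|\Sigma(z)|\le|z|$, (8) gives

$$|Y_{n+1}|\le a\big((1-\gamma)|Y_n|+\gamma|X_n|+\gamma|B_n|\big), \tag{12}$$

and $a(1-\gamma)\le e^{-\gamma/2}$.

(a) Consider first the initial interval on which $|X_n|\le8$. By (11), the norms of $Y,V,H$ and the maximum of $|V_n|$ obey the claimed bound there.

To bound $F$, write (8) as $z_{n+1}=z_n-\psi(z_n)+\zeta_n$, where $|\zeta_n|\le C(|Y_n|+|H_n|)$. The function $\Psi(z)=(1+|z|^2)^{p/2}/p$ has gradient $\psi$ and Hessian at most the identity. Hence

$$\Psi(z_{n+1})\le\Psi(z_n)-\tfrac12|\psi(z_n)|^2+\tfrac12|\zeta_n|^2 .$$

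As $z_0=0$ minimizes $\Psi$, summation gives $\|F\|_*\le C\|\zeta\|_*$ on this interval.

Now suppose $|X_n|>8$. If $|V_n|\ge|X_n|/2$, then $|F_n|\le1\le|V_n|/4$. Otherwise $|z_n|\ge c|X_n|$. In either case

$$|F_n|\le|V_n|/4+C|X_n|^{p-1}.$$

The last term decays geometrically, because $p<1$. Substitute in (9) and apply (11) to bound $V$ and $F$ at the remaining times. Finally, (9) bounds $\dot V_n$ for $n\ge1$, and $|\dot V_0|\le C\mathbf 1\{x\ne0\}$.

(b) The case $x=0$ follows from (a). Otherwise scale and rotate so that $x=1$. Let $n'$ be the first time with $X_n>1-3\beta_0$, and $n''$ the first with $X_n\ge1$.

If $n<n'$ and $|z_n|\le z_*$, then $|Y_n|\le C\gamma$ and $|H_n|\le1-\beta_0$. So (8) gives $|z_{n+1}|\le a(z_*-\psi_*\beta_0)\le z_*$. Thus $|z_n|\le z_*$, and hence $|Y_n|\le C\gamma|F_n|$, for all $n\le n'$.

Since $\gamma(n''-n')\le C\beta_0$, (12) gives $|Y_n|\le C\beta_0$ for $n'\le n\le n''$. Therefore $V-V^*=-Y$ has norm at most $C\beta_0$ up to time $n''$.

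For $n\ge n''$, put $t=\gamma(n-n'')$, so that $\theta_n\le e^{-\rho t}$. By (9),

$$\operatorname{Re}s_{n+1}\ge(1-\gamma)\operatorname{Re}s_n+\gamma(1-\beta_0-\theta_{n+1}).$$

Summing this recursion yields $\operatorname{Re}s_n\ge c\min(t,1)^2-C\beta_0$. So for $t\ge C\sqrt{\beta_0}$ we have $|s_n|\ge\beta_0$ and

$$|F_n|\le C(\gamma/\beta_0)^{1-p}e^{-(1-p)\rho t}.$$

Always $|F_n|\le1$, so $F$ has squared norm at most $C\sqrt{\beta_0}$ after time $n''$. On this interval $V^*_{n+1}=a(1-\gamma)V^*_n$. Subtract this from (9) and apply (11). $\square$

### C. Proof of Theorem 1

Assume the conclusions of Lemmas 5 and 6. Call $j\notin S$ *exceptional* from the first time that $|H_{n,j}|>1-\tau$. We prove by induction on $\nu$ that

$$\|R_\nu\|_2^2\le K\log L,\quad\text{and at most }k\text{ indices are exceptional at time }\nu. \tag{13}$$

Suppose (13) holds at all earlier times. Let $T$ be the set of indices exceptional before time $\nu$. Put $A=S\cup T$ and $E_n=\Phi V_{n,A^c}$. By Lemma 5, $\|D_{A,A}\|=o(1)$. Moreover,

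$$H=V_A+B',\qquad B'=DV_A+\Phi^*E, \tag{14}$$

and $B'=B$ on $A$.

*The inactive coordinates.* Choose $z_1'<z_*$ with $\psi(z_1')=(1-\tau/2)\psi_*$. By (8), an index $j\notin S$ satisfies $|z_{n,j}|\le z_1'$ up to and including the time it becomes exceptional.

On this disk the derivative of $\Sigma$ has norm at most $\min(1-c,C|z|^2)$. For $j\notin A$ and $n\le\nu$, (8) therefore gives, with a constant $\lambda<1$,

$$|z_{n,j}|\le C\sum_{i\ge1}\lambda^i|H_{n-i,j}|,\qquad|\dot z_{n,j}|\le C\sum_{i\ge1}\lambda^i|\dot H_{n-i,j}|.$$

We also have

$$|V_{n,j}|\le C\gamma|z_{n,j}|^3,\qquad|\dot V_{n,j}|\le C\gamma\big(|z_{n,j}|^2+|z_{n-1,j}|^2\big)|\dot z_{n,j}| .$$

Use Jensen's inequality, $|H_{n-i,j}|\le1$, and $\|\Phi\|^2=1/\gamma$ to obtain

$$\|\dot E_n\|_2^2\le C\sum_{i,i'\ge1}\lambda^{i+i'}\,\gamma\sum_j\min(1,|H_{n-i,j}|^4)\,|\dot H_{n-i',j}|^2 .$$

The same inequality holds without dots. Lemma 5(c) gives $[E]\le CL^{-0.9}[R]$. Since $R=\Phi V_A+E$, we get $[E]\le CL^{-0.9}[V_A]$.

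*The active coordinates.* Lemma 7(a) and (14) give $[V_A]\le C\sqrt K+o(1)[V_A]$. Hence

$$[V_A]+[R]\le C\sqrt K,\qquad[E]\le CL^{-0.9}\sqrt K. \tag{15}$$

By (10), the first half of (13) follows.

Next, $[B_S]\le C\mu\sqrt K$ by Lemma 5(b). By (10), the hypotheses of Lemma 7(b) fail for at most $C\mu^2K/\beta_0^2$ indices in $S$. Using Lemma 7(a) for those indices, we obtain

$$\|V_S-V^*\|_*^2\le CKL^{-1/8}. \tag{16}$$

Now write

$$B'-Z=D(V_S-V^*)+DV_T+\Phi^*E. \tag{17}$$

Lemma 6, (15) and (16) give $\|B_T\|_*\le C\sqrt k+o(1)[V_T]$. So $[V_T]\le C\sqrt k$, by Lemma 7(a).

*The exceptional coordinates.* Suppose a set $T'$ of $k+1$ indices is exceptional at time $\nu$. When $j\in T'$ first becomes exceptional, $|V_{n,j}|\le C\gamma$, so $|B'_{n,j}|\ge1-\tau-C\gamma$. By Lemma 6, at least $k/2$ of these indices have $\max_n|B'_{n,j}-Z_{n,j}|\ge\tau/2$.

However, applying (10) to each term of (17) gives

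$$\sum_{j\in T'}\max_n|B'_{n,j}-Z_{n,j}|^2\le C\mu^2KL^{-1/16}+o(k)+CKL^{-1.8}=o(k).$$

This contradiction completes the induction.

Finally, (10) and (15) give $\|V_{\nu,A}\|_2\le C\sqrt K$. Every entry of $u_\nu-s_\nu$ is at most $C\epsilon_\nu$, as is every entry of $u_\nu$ outside $A$. Thus

$$\|u_\nu-x\|_2\le C\epsilon_\nu\big(\sqrt K/\gamma+\sqrt N\big)\le N\epsilon_\nu.\qquad\square$$

## V. GLOBAL MINIMIZERS

We turn to Theorem 2. Removing frequencies enlarges the feasible set, so we may take $M=\lfloor(1-\eta)K\log(N/K)\rfloor$. Constants $c,C$ in this section depend only on $\eta$. Define the norm

$$\|r\|_\Phi=\min\{\|u\|_1:\Phi u=r\}.$$

Choosing $u=\gamma\Phi^*r$ shows that $\|r\|_\Phi\le\sqrt M\|r\|_2$.

Let $S'$ be the set of positions of the $K'\ge(1-\eta/2)K$ magnitudes specified in the theorem. Let $v^0=x/|x|$ on $S'$, and $v^0=0$ elsewhere.

*Lemma 8:* With high probability:

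(a) For every $T$, a standard complex Gaussian vector $g$ satisfies $\mathbb E_g\|\Phi_Tg\|_\Phi\le C\sqrt{K|T|}$.

(b) $\|\Phi v^0\|_\Phi\le(1-c)K'$.

*Proof:* Both parts use the same construction. Fix a smooth function $h$ with $0\le h\le1$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $1\le b\le L$, put

$$\chi(z)=z\,h(|z|^2-b)/c_b,\qquad\chi_0(z)=\chi(z)-z .$$

Here $c_b\ge e^{-b-1}$ is chosen so that $\mathbb E\,\bar g\chi(g)=1$ for a standard complex Gaussian $g$. Then $|\chi(z)|\le b^{-1/2}\bar z\chi(z)$. In Gaussian space, $\chi_0$ is orthogonal to polynomials of degree at most 1 and has squared norm at most $e^{b+1}$.

Let $v$ be supported on $T$, with independent entries that are Gaussian or uniform on the unit circle. Let $f=Dv$ have covariance matrix $\Gamma$, and put $\sigma_j^2=\Gamma_{jj}$ and $z_j=f_j/\sigma_j$. With $\gamma'=\gamma/(1-\gamma)$,

$$\Phi v=\gamma'\Phi f,\qquad\sum_j\sigma_j^2=|T|/\gamma',\qquad\gamma'\sum_j\sigma_j\le(1+o(1))\sqrt{M|T|}.$$

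Given a set $I$, let $u_j=\gamma'\sigma_j\chi(z_j)$ on $I$ and $u_j=\gamma'f_j$ elsewhere. Write $c_{jj'}=\mathbb E\,\chi_0(z_j)\overline{\chi_0(z_{j'})}$ and $\mathcal E=\mathbb E\|\Phi(u-v)\|_2^2$. Then $\mathbb E\|\Phi v\|_\Phi\le\mathbb E\|u\|_1+\sqrt{M\mathcal E}$, and Lemma 5(a) gives

$$\mathcal E\le C\gamma^2\Big(\sum_{j\in I}\sigma_j^2c_{jj}+\sqrt{L/M}\sum_{j\ne j'\in I}\sigma_j\sigma_{j'}|c_{jj'}|\Big). \tag{18}$$

(a) The triangle inequality covers $|T|\le K$. For larger $T$, let $I=\{j:\sigma_j^2\ge|T|/(ML)\}$. Then $\mathbb E\|u\|_1\le C\sqrt{M|T|/b}$. Expansion in Hermite polynomials gives

$$|c_{jj'}|\le e^{b+1}|\Gamma_{jj'}|^2/(\sigma_j\sigma_{j'})^2 .$$

By (4), $\|\Phi_T\|^2\le C|T|L^2/M$. Hence

$$\|\Gamma\|_F^2\le\|\Gamma\|\operatorname{tr}\Gamma\le C|T|^2L^2/(M\gamma^2),$$

and (18) yields $\mathcal E\le Ce^b|T|(\gamma+L^4M^{-1/2})$. Taking $b$ to be a small multiple of $L$ proves (a).

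(b) Take $T=S'$, $v=v^0$, $I=\mathbb Z_N$ and $b=(1-\eta/4)\log(N/K)$. Put $\xi=L^2/\sqrt K$.

Over the random positions, $\Gamma$ has mean $(K'/N)D^2$, where $D^2=(\gamma^{-1}-2)D+(\gamma^{-1}-1)I$. By Lemma 5(a) and Hoeffding's inequality, the following hold with high probability:

- $\sigma_j^2=(1+o(1))K'/M$ for all $j$;
- distinct $z_j$ have correlation at most $\xi$ in modulus;
- each $v_i$ has coefficient at most $\xi$ in modulus in each $z_j$.

Condition on these properties. For $j\ne j'$, independence of the phases gives

$$\mathbb E\,e^{2\operatorname{Re}(\bar\alpha z_j+\bar\alpha'z_{j'})}\le e^{(1+\xi)(|\alpha|^2+|\alpha'|^2)}.$$

Averaging over Gaussian $\alpha,\alpha'$ of variance $1-2/L$, we get

$$\mathbb E\,e^{(1-2/L)(|z_j|^2+|z_{j'}|^2)}\le L^2 . \tag{19}$$

This remains true if any of the $v_i$ are replaced by Gaussians or by zero.

All derivatives of order at most 4 of $\chi_0(z)$ and $\bar z\chi(z)$ are bounded by $L^Ce^{(1-3/L)|z|^2}$, and so is $e^{-b}|\chi_0(z)|^2$. In particular, $c_{jj}\le L^Ce^b$.

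Now use Lindeberg's method, replacing the $v_i$ by Gaussians one at a time. Their moments agree through order 3. We bound each Taylor remainder using (19) and $|z+w|^2\le(1+1/L)|z|^2+(1+L)|w|^2$. Each replacement then changes $c_{jj'}$ and $\mathbb E\,\bar z_j\chi(z_j)$ by at most $L^C\xi^4$. The total change is at most $L^C/K$.

For a Gaussian pair, $c_{jj'}$ and its first derivatives in the correlation vanish at correlation zero. Gaussian integration by parts and (19) bound its second derivatives by $L^C$ for correlations up to $\xi$. We conclude that, for the original phases,

$$|c_{jj'}|\le L^C/K\quad(j\ne j'),\qquad\mathbb E|\chi(z_j)|\le(1+o(1))b^{-1/2}.$$

By (18), $\mathcal E\le L^C(\gamma e^bK+\sqrt M)\le KN^{-c}$. Therefore

$$\frac{\mathbb E\|\Phi v^0\|_\Phi}{K'}\le\sqrt{\frac M{K'b}}+o(1)\le\sqrt{\frac{1-\eta}{(1-\eta/2)(1-\eta/4)}}+o(1),$$

and the last square root is less than 1. Changing one phase changes $\|\Phi v^0\|_\Phi$ by at most 2. The bounded differences inequality now proves (b). $\square$

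*Proof of Theorem 2:* Scale so that the smallest magnitude on $S'$ is 1. If $\Phi u=\Phi v^0$, then $x-v^0+u$ is feasible, and its $\ell^1$ norm is at most $\|x\|_1-K'+\|u\|_1$. So part 1 follows from Lemma 8(b).

For part 2 we use Maurey's random sparsification [18]. Let

$$G_p=\sup_{\|r\|_\Phi\le1}\min\{\|u\|_p^p:\Phi u=r\}<\infty .$$

Suppose $\|u\|_1\le1$, and let $q\ge1$. Keep each nonzero $u_j$ independently with probability $\pi_j=\min(1,q|u_j|)$, and divide it by $\pi_j$ if it is kept. The resulting vector $w$ satisfies $\mathbb Ew=u$ and $\mathbb E\|w\|_p^p\le q^{1-p}$.

Let $T$ be the set of kept indices with $\pi_j<1$. On $T$ we have $|w_j|=1/q$, and $\mathbb E|T|\le q$. Symmetrization, comparison of random signs with Gaussians, and Lemma 8(a) give

$$\mathbb E\|\Phi(u-w)\|_\Phi\le(C/q)\,\mathbb E\|\Phi_Tg\|_\Phi\le C\sqrt{K/q}.$$

Since $\|\cdot\|_p^p$ is subadditive, Jensen's inequality yields

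$$G_p\le q^{1-p}+G_p\big(C\sqrt{K/q}\big)^p .$$

Take $q=C_2K'$ with $C_2$ large, and then take $p$ close to 1. With $c$ from Lemma 8(b), we obtain a vector $u$ with $\Phi u=\Phi v^0$ and $\|u\|_p^p\le(1-c/2)K'$.

On $S'$ we have $1\le|x_j|\le Q$, so $|x_j|^p-(|x_j|-1)^p\ge pQ^{p-1}$. Hence

$$\|x-v^0+u\|_p^p\le\|x\|_p^p-\big(pQ^{p-1}-1+c/2\big)K' .$$

The right side is less than $\|x\|_p^p$ for all $p$ sufficiently close to 1. $\square$

## VI. CONCLUSIONS

For the random signals of [2] at polynomial sparsity, smoothed $\ell^p$ descent asymptotically needs less than 30% of the Fourier samples required by $\ell^1$ minimization. The saving comes from continuation, which releases the coordinates roughly in order of size. For $p$ near 1, global optimality cannot explain it, because the recovered signal is not the global minimizer.

We have not shown that (3) is necessary for the iteration, and we have not computed $p_0$. The results are asymptotic and give no numerical guarantee at $N=512$. The line search of [2] and its tomographic example are also not covered.
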